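# High-rank ReLU Networks Generalize at Any Width: Optimal Koopman Bounds with Hausdorff Content

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a Koopman-based Rademacher complexity bound that covers the exact ReLU and is independent of the widths of the network. It concerns the regularized model of Hashimoto, Sonoda, Ishikawa and Ikeda, who left the ReLU case open. We let Koopman operators act on function spaces defined by Hausdorff content, and we control their norms by determinants of the active rows of the weight matrices. For invertible networks, we recover the existing bound and improve its factor $|\det W_l|^{-1/2}$ to $|\det W_l|^{-1}$. Lower bounds show that the dependence on the determinants, the regularization parameter and the sample size is optimal, and that our constant per layer has the right order in the input dimension.

## 1 Introduction

A central question in learning theory is why large neural networks predict well on new data. VC-dimension bounds grow with the number of parameters (Bartlett et al., 2019). Norm-based bounds (Bartlett et al., 2017; Golowich et al., 2018) and compression bounds (Arora et al., 2018) can avoid this growth, but they favor weight matrices with small singular values.

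Koopman-based bounds, introduced by Hashimoto et al. (2024), address high-rank weights. Hashimoto et al. (2026) moved this theory from Sobolev spaces to $L^2$ spaces. For networks regularized by a Gaussian kernel, they obtained

$$
O\bigg(\frac{\|v\|_{L^2}}{\sqrt S}\prod_{l=1}^L\frac{G_l\,\|K_{\sigma_l}\|_{L^2}}{\det(W_l^*W_l)^{1/4}}\bigg).\tag{1}
$$

Here $S$ is the sample size, $v$ is the final nonlinear transformation, and $K_{\sigma_l}$ is the Koopman operator of the $l$th activation function. The factor $G_l$ is the ratio of two $L^2$ norms of the function computed by the later layers, one on the image of $W_l$ and one on the ambient domain. Hashimoto and Iwata (2026) applied (1) to physics-informed networks, and Mohammadigohari et al. (2026) extended the Sobolev theory to multitask networks. None of these bounds covers the ReLU.

The bound (1) leaves three problems. First, $\|K_{\sigma_l}\|_{L^2}=\infty$ for the ReLU, and Hashimoto et al. (2026) pose this case as future work. Second, $G_l$ is not an explicit function of the $l$th layer, and (1) can grow exponentially with the width. Third, (1) comes with no lower bound, and its determinant exponent turns out to be suboptimal.

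We solve these problems. For every nondecreasing convex activation function and every $q\in[1,2]$, we prove the bound

$$
O\bigg(\frac{\|v\|_{q,d}}{\sqrt S}\prod_{l=1}^L\Big(\frac{(14d)^d}{\delta_l}\Big)^{1/q}\bigg).\tag{2}
$$

Here $d$ is the input dimension and $\delta_l$ is the *active determinant* of the $l$th layer. For the ReLU, $\delta_l$ is the least factor by which the active rows of $W_l$ expand $d$-dimensional volumes spanned by the inputs of that layer. No width and no norm of a weight matrix appears in (2).

The idea is to measure sets in each layer by $d$-dimensional Hausdorff content. Since the data have dimension at most $d$, this is better suited to wide layers than the ambient Lebesgue measure. Our main estimate shows that the Jacobian of a layer, evaluated at barycenters of simplices, controls the content of the preimage of any ball, however many linear regions that preimage meets.

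Two earlier ideas are close to this estimate. Products of singular values are a classical tool for bounding Hausdorff measures (Douady and Oesterlé, 1980; Falconer, 1988). Freeman and Haider (2025), following Puthawala et al. (2022), proved a width-free lower Lipschitz bound for ReLU layers by considering the neurons active at the midpoint of a segment. We extend their midpoint argument to simplices and to convex activation functions. This extension is needed because a determinant gives no lower bound on the smallest singular value.

Our contributions are the following.

- We bound the Koopman norm of a layer by its active determinant and derive (2), which includes the exact ReLU (Theorem 7). Wide random ReLU networks satisfy the hypothesis (Proposition 9).
- For invertible networks, we double the determinant exponent in (1) without any extra factor per layer (Theorem 4).
- We prove lower bounds that match the upper bounds in the determinants, the regularization parameter and the sample size. They also show that a factor $(\Theta(d))^d$ per layer is necessary for the ReLU (Section 6).

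**Notations and remarks.** We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for a closed ball, $\omega_k$ for the volume of the unit ball of $\mathbb R^k$, and $t_+=\max\{t,0\}$. For a matrix $M$ with $n$ columns, $s_1(M)\le\dots\le s_n(M)$ are the square roots of the eigenvalues of $M^*M$, and $\Pi_k(M)=s_1(M)\cdots s_k(M)$. For a subspace $V$, $\det_j(M|_V)$ is the product of the $j$ largest singular values of the restriction of $M$ to $V$. A bound with an infinite factor is read as $+\infty$. Suprema of random variables are assumed measurable. Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Hausdorff content

Fix the input dimension $d$. For an integer $k\ge1$ and a subset $A$ of any Euclidean space, the *Hausdorff content* is

$$
\mathcal C_k(A)=\omega_d\inf\Big\{\sum_i r_i^k\ \Big|\ A\subseteq\bigcup_iB(z_i,r_i)\Big\},
$$

where the covers are countable. We use the same normalization $\omega_d$ for all $k$. For a real function $h$ on a set $X$, define the Choquet quasi-norm (see Adams, 1998)

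$$
\|h\|_{q,k}=\Big(\int_0^\infty\mathcal C_k(\{x\in X\mid |h(x)|^q>t\})\,\mathrm dt\Big)^{1/q}.
$$

If a Borel measure $\mu$ satisfies $\mu(B(z,r))\le\rho\,\omega_dr^k$ for all balls, then $\mu\le\rho\,\mathcal C_k$. Hence, for Borel $h$,

$$
\int_X|h|^q\,\mathrm d\mu\le\rho\,\|h\|_{q,k}^q.\tag{3}
$$

In $\mathbb R^d$, the content $\mathcal C_d$ is Lebesgue outer measure by the Vitali covering theorem, so $\|\cdot\|_{q,d}$ is the $L^q$ norm.

**Example 1.** Let $v(z)=\mathrm e^{-|z|^2}$ on $\mathbb R^n$. Its superlevel sets are balls whose radii do not depend on $n$. Thus $\|v\|_{q,d}^q\le(\pi/q)^{d/2}$ for every $n$. If $v$ is instead any function with $|v|\le1$ on a ball of radius $R$, such as a softmax coordinate, then $\|v\|_{q,d}^q\le\omega_dR^d$.

### 2.2 Koopman operator

The Koopman operator of a map $\Phi:X\to\mathbb R^m$ is $K_\Phi h=h\circ\Phi$. For $1\le j\le k$, let

$$
\lambda_{k,j}(\Phi,X)=\sup_{z\in\mathbb R^m,\ r>0}\frac{\mathcal C_k(\{x\in X\mid\Phi(x)\in B(z,r)\})}{\omega_dr^j}.
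$$

This quantity is the $q$th power of the operator norm.

**Lemma 1.** *For every function $h$ on a set containing $\Phi(X)$, we have $\|K_\Phi h\|_{q,k}^q\le\lambda_{k,j}(\Phi,X)\|h\|_{q,j}^q$. No smaller constant has this property.*

### 2.3 Volumes of simplices

Let $\Delta(x_0,\dots,x_k)$ be the $k$-dimensional volume of the parallelepiped spanned by $x_1-x_0,\dots,x_k-x_0$. Let $\Delta_k(A)$ be its supremum over $x_0,\dots,x_k\in A$. For subsets of $\mathbb R^k$, inequalities between volume and $\Delta_k$ go back to Macbeath (1951); see also Chen (2018). We need a version that is uniform in the ambient dimension.

**Lemma 2.** *For all $n$ and all $A\subseteq\mathbb R^n$, we have $\mathcal C_k(A)\le\sqrt2\cdot7^{k-1}\omega_d\,\Delta_k(A)$.*

## 3 Problem Setting

### 3.1 Deep models

Let $\mathcal X_0\subseteq\mathbb R^d$ be a Borel set and $d_0=d$. For $l=1,\dots,L$, let

$$
\Phi_l(x)=\sigma_l(W_lx+b_l),\qquad \mathcal X_l=\Phi_l(\mathcal X_{l-1}),
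$$

where $W_l\in\mathbb R^{d_l\times d_{l-1}}$, $b_l\in\mathbb R^{d_l}$, $\sigma_l$ is Borel, and $\sigma_L$ is the identity. A network is a function

$$
f=v\circ\Phi_L\circ\dots\circ\Phi_1=K_{\Phi_1}\cdots K_{\Phi_L}v,
$$

where $v$ is a real Borel function on a set containing $\mathcal X_L$. We denote by $\mathcal F$ an arbitrary family of networks of depth $L$. The widths may vary within $\mathcal F$.

### 3.2 Regularized models

We use the regularization of Hashimoto et al. (2026). For $c>0$, let

$$
p_{c,x}(y)=(c/\pi)^{d/2}\mathrm e^{-c|y-x|^2},\qquad F_c(x)=\int_{\mathcal X_0}f(y)p_{c,x}(y)\,\mathrm dy,
$$

and $\mathcal F_c=\{F_c\mid f\in\mathcal F\}$. For $\mathbf x=(x_1,\dots,x_S)\in\mathcal X_0^S$ and independent uniform signs $\epsilon_s$, the empirical Rademacher complexity is

$$
\hat R(\mathcal F_c,\mathbf x)=\frac1S\,\mathrm E\sup_{F\in\mathcal F_c}\sum_{s=1}^S\epsilon_sF(x_s).
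$$

Subsection 5.5 treats networks without regularization.

## 4 Rademacher Complexity Bound

Choose integers $d=k_0\ge k_1\ge\dots\ge k_L\ge1$ and set $\lambda_l=\lambda_{k_{l-1},k_l}(\Phi_l,\mathcal X_{l-1})$. The main case is $k_l=d$ for all $l$. Let

$$
E_q(c)=(2^{1-q}c/\pi)^{d/(2q)}.
$$

In particular, $E_2(c)=\|p_{c,x}\|_{L^2(\mathbb R^d)}$.

**Theorem 3.** *For every $q\in[1,2]$,*

$$
\hat R(\mathcal F_c,\mathbf x)\le\frac{E_q(c)}{\sqrt S}\sup_{f\in\mathcal F}\|f\|_{L^q(\mathcal X_0)}\le\frac{E_q(c)}{\sqrt S}\sup_{f\in\mathcal F}\|v\|_{q,k_L}\prod_{l=1}^L\lambda_l^{1/q}.
$$

Unlike Hashimoto et al. (2026), we do not assume that $p_{c,x}$ lies in the closed span of the models.

### 4.1 Invertible neural networks

**Theorem 4.** *Assume that all widths equal $d$, each $W_l$ is invertible, and each $K_{\sigma_l}$ is bounded on $L^2(\mathbb R^d)$. For every $q\in[1,2]$,*

$$
\hat R(\mathcal F_c,\mathbf x)\le\frac{E_q(c)}{\sqrt S}\sup_{f\in\mathcal F}\frac{\|v\|_{L^q}\prod_{l=1}^{L-1}\|K_{\sigma_l}\|_{L^2}^{2/q}}{\prod_{l=1}^L|\det W_l|^{1/q}}.
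$$

The case $q=2$ is the bound of Hashimoto et al. (2026) for invertible networks, with the constant $\|p_{c,x}\|_{L^2}$ that their proof gives. To compare it with $q=1$, let $v(z)=\mathrm e^{-|z|^2}$ and

$$
N=c^{d/2}\sup_{f\in\mathcal F}\prod_{l=1}^L\frac{\|K_{\sigma_l}\|_{L^2}^2}{|\det W_l|}.
$$

The existing bound is $2^{-d/2}\sqrt{N/S}$, and the new one is $N/\sqrt S$. Their ratio tends to infinity as the determinants grow. Proposition 13 shows that $N/\sqrt S$ is then sharp within a factor of five.

## 5 Generalization to the ReLU and Arbitrary Widths

### 5.1 Active determinant

Let $\sigma:\mathbb R\to\mathbb R$ be nondecreasing and convex, applied elementwise. Examples are the ReLU, the Leaky ReLU, the softplus, the standard ELU and the identity. We write $\sigma'$ for the right derivative. For $\Phi(x)=\sigma(Wx+b)$, let

$$
J(x)=\operatorname{diag}(\sigma'(Wx+b))\,W.
$$

For the ReLU, $J(x)$ keeps the rows of $W$ with nonnegative preactivation, which we call active, and replaces the other rows by zero.

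**Definition 5 (Active determinant).** *For $1\le j\le k$, let*

$$
\delta_{k,j}(\Phi,X)=\inf\ \det\nolimits_j\big(J(\bar x)|_V\big).
$$

*The infimum is over affinely independent $x_0,\dots,x_k\in X$, where $\bar x$ is their mean and $V=\operatorname{span}\{x_i-x_0\}$.*

For an affine layer $\mathbb R^d\to\mathbb R^d$ on an open set, $\delta_{d,d}=|\det W|$. In general, Cauchy interlacing gives, for $\dim V=k$,

$$
\det\nolimits_j(M|_V)\ge s_{k-j+1}(M)\cdots s_k(M).\tag{4}
$$

Thus $\delta_{k,k}\ge\inf_{x\in\operatorname{conv}X}\Pi_k(J(x))$. The active determinant can be positive even when $J(x)$ has a large kernel, since only directions spanned by $k+1$ points of $X$ are tested.

The following proposition is our key estimate.

**Proposition 6.** *Let $X\subseteq\mathbb R^n$ have diameter $R$, and let $1\le j\le k\le n$. Read $R^0$ as $1$, also when $R=\infty$.*

*(a) If $\Phi(x)=\sigma(Wx+b)$ with $\sigma$ nondecreasing and convex, then*

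$$
\lambda_{k,j}(\Phi,X)\le\frac{(14k)^kR^{k-j}}{\delta_{k,j}(\Phi,X)}.
$$

*(b) If in addition $X$ is open and convex, then $\lambda_{k,k}(\Phi,X)\ge1/\delta_{k,k}(\Phi,X)$.*

*(c) If $\Phi$ is any map with $|\Phi(x)-\Phi(y)|\ge|M(x-y)|$ on $X$ for a fixed matrix $M$, then*

$$
\lambda_{k,j}(\Phi,X)\le\frac{14^kR^{k-j}}{s_{k-j+1}(M)\cdots s_k(M)}.
$$

By (a) and (b), on an open convex domain the active determinant determines the Koopman norm up to a factor that depends on neither width of the layer. We can now state the main theorem. Write $\delta_l=\delta_{d,d}(\Phi_l,\mathcal X_{l-1})$.

**Theorem 7.** *Assume that the activation functions are elementwise, nondecreasing and convex. For arbitrary widths, weights and biases, and every $q\in[1,2]$,*

$$
\hat R(\mathcal F_c,\mathbf x)\le\frac{E_q(c)}{\sqrt S}\sup_{f\in\mathcal F}\|v\|_{q,d}\prod_{l=1}^L\Big(\frac{(14d)^d}{\delta_l}\Big)^{1/q}.
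$$

**Remark.** For the ReLU, $\delta_l$ cannot be replaced by a determinant of $W_l$ alone. If $\mathcal X_0$ is bounded, a very negative $b_1$ makes the network constant, and $b_L$ selects any value of $v$. These functions remain in the class however large the determinants are.

### 5.2 Neural networks with injective weight matrices

If the slope of the activation function is bounded below, convexity is unnecessary and the bound involves only singular values.

**Theorem 8.** *Assume that each $W_l$ is injective and that $|\sigma_l(z)-\sigma_l(z')|\ge a_l|z-z'|$ on $W_l\mathcal X_{l-1}+b_l$, where $a_l>0$. For every $q\in[1,2]$,*

$$
\hat R(\mathcal F_c,\mathbf x)\le\frac{E_q(c)}{\sqrt S}\sup_{f\in\mathcal F}\|v\|_{q,d}\prod_{l=1}^L\Big(\frac{(14/a_l)^d}{\Pi_d(W_l)}\Big)^{1/q}.
$$

This covers the Leaky ReLU, and the hyperbolic tangent and sigmoid on bounded data spaces.

**Advantage over the existing bound.** Let $L=2$, let $W_1$ be the coordinate embedding of $\mathbb R^d$ in $\mathbb R^n$, and let $W_2=I_n$. Take zero biases, the Leaky ReLU $\sigma$ with slope $a<1$, $v(z)=\mathrm e^{-|z|^2}$, and whole spaces as domains. Put $\beta=\int_{\mathbb R}\mathrm e^{-2\sigma(t)^2}\mathrm dt=\sqrt{\pi/2}\,(1+1/a)/2$. The determinants in (1) equal one, and the remaining factors satisfy

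$$
\|v\|_{L^2}^2\|K_\sigma\|_{L^2}^2G_1^2=(\pi/2)^{n/2}a^{-n}\beta^{d-n}=\beta^d\Big(\frac2{1+a}\Big)^n.
$$

So (1) is exponential in $n$ on any class containing this network. Theorem 8 is independent of $n$ on the whole class of such networks with orthonormal columns and arbitrary biases.

### 5.3 ReLU networks with constant hidden width

A square ReLU layer has a singular Jacobian whenever a neuron is inactive. Nevertheless, the active determinants of a typical wide network are bounded below.

**Proposition 9.** *Consider a ReLU network with $d_1=\dots=d_L=n$, zero biases, and independent $\mathcal N(0,2/n)$ weights. With probability at least*

$$
1-8L(n+1)^{9d^2L}\mathrm e^{-n/1152},
$$

*we have $\delta_l\ge4^{-d}$ for all $l$.*

Thus the class $\{\delta_l\ge4^{-d}\text{ for all }l\}$, whose complexity Theorem 7 bounds uniformly in the width, contains most such networks once $n/\log n$ exceeds a constant multiple of $d^2L$. The proof follows known methods: the subspace counting used for generative priors (Bora et al., 2017; Cocola, 2022) and the small-ball method (Koltchinskii and Mendelson, 2015).

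### 5.4 General neural networks

A layer may collapse some directions of the data. On bounded domains, we allow this by letting the dimensions $k_l$ decrease. Let $R_l$ be the diameter of $\mathcal X_l$.

**Theorem 10.** *Under the assumption of Theorem 7, for all $d=k_0\ge\dots\ge k_L\ge1$ and $q\in[1,2]$,*

$$
\hat R(\mathcal F_c,\mathbf x)\le\frac{E_q(c)}{\sqrt S}\sup_{f\in\mathcal F}\|v\|_{q,k_L}\prod_{l=1}^L\bigg(\frac{(14k_{l-1})^{k_{l-1}}R_{l-1}^{\,k_{l-1}-k_l}}{\delta_{k_{l-1},k_l}(\Phi_l,\mathcal X_{l-1})}\bigg)^{1/q}.
$$

For example, suppose that a ReLU layer has at most $\nu<k$ inactive neurons at each point of $\operatorname{conv}X$. Then $s_{i+\nu}(J(x))\ge s_i(W)$ by interlacing, so (4) gives $\delta_{k,k-\nu}\ge\Pi_{k-\nu}(W)$. This applies even at width $d$. Convolutions and average pooling are linear, so they can be included in $W_l$.

### 5.5 Networks without regularization

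The same Koopman norms give a bound for $f$ itself, at the price of a dependence on the size of the network. The argument is standard localization (Bartlett et al., 2005). Here $k_0$ may be smaller than $d$, so the intrinsic dimension of the data can replace the input dimension.

**Proposition 11.** *Let $d\ge k_0\ge\dots\ge k_L\ge1$. Let $x_1,\dots,x_S$ be i.i.d. from a distribution $P$ on $\mathcal X_0$ with $P(B(z,r))\le\rho\,\omega_dr^{k_0}$ for all balls. Assume that $\mathcal F$ takes values in $[0,1]$ and has pseudo-dimension at most $D$. Put $H=D\log(S^2+1)$ and $\tau=\rho\sup_{f\in\mathcal F}\|v\|_{2,k_L}^2\prod_l\lambda_l$. Then*

$$
\mathrm E\,\hat R(\mathcal F,\mathbf x)\le\sqrt{\frac{8\tau H}S}+\frac{8H+2}S.
$$

By Proposition 6, large active determinants reduce the term of order $S^{-1/2}$.

## 6 Optimality of the Bounds

In this section, $v(z)=\mathrm e^{-|z|^2}$. Define

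$$
\psi_S(t)=\min\big\{t/\sqrt S,\ \sqrt{t/S},\ 1\big\},\qquad \kappa=\max\{1,d/8\}^{d(L-3)}.
$$

**Theorem 12.** *Let $L\ge3$, $\mathcal X_0=[0,\infty)^d$ and $\delta_*>0$. Let $\mathcal F$ consist of all ReLU networks of depth $L$ and arbitrary widths with $\prod_l\delta_l\ge\delta_*$. Put $N=c^{d/2}/\delta_*$. For all $c$ and $S$,*

$$
\mathrm e^{-10d}\,\psi_S(\kappa N)\le\sup_{\mathbf x}\hat R(\mathcal F_c,\mathbf x)\le\psi_S\big((14d)^{dL}N\big).
$$

For fixed $d$ and $L$, the complexity therefore has order exactly $\psi_S(N)$. Both endpoints $q=1$ and $q=2$ of Theorem 7 are needed, and the factor $(14d)^d$ per layer cannot be reduced below $(d/8)^d$. Letting $c\to\infty$ shows that some dependence on the regularization is unavoidable in a width-free bound.

The determinant exponent is also optimal for fixed architectures.

**Proposition 13.** *Let $\mathcal X_0=\mathbb R^d$, fix widths $d\le d_1\le\dots\le d_L$, and use the Leaky ReLU with slope $a\in(0,1]$. Let $\mathcal F$ consist of all networks whose weight matrices have prescribed positive singular values. Put $t_i=a^{L-1}\prod_ls_i(W_l)$ and $N=c^{d/2}/(t_1\cdots t_d)$. If $t_1^2\ge cd$, then*

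$$
\frac N{5\sqrt S}\le\sup_{\mathbf x}\hat R(\mathcal F_c,\mathbf x)\le\frac{14^{dL}N}{\sqrt S}.
$$

*If all widths equal $d$, the factor $14^{dL}$ can be omitted.*

In this regime, only the $d$ smallest singular values affect the order of the complexity. Enlarging the others makes $\det(W_l^*W_l)$ arbitrarily large and leaves the lower bound unchanged.

## 7 Conclusion and Limitation

Hausdorff content extends the Koopman-based theory to the exact ReLU and removes its dependence on the width and on the factors $G_l$. Working in $L^1$ doubles the determinant exponent. The resulting rates agree with our lower bounds.

The constants grow quickly with the input dimension and the depth, so the bounds are not numerical certificates for large models. Theorem 12 shows that such growth cannot be avoided if only active determinants are constrained. For non-constant widths, (1) involves the whole network through $G_l$, and we do not claim that our bound is smaller for every individual network. Our bound without regularization depends on the size of the network. We have not analyzed how training changes the active determinants, and Theorem 7 does not cover nonmonotone activation functions such as the GELU.

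## References

- D. R. Adams. Choquet integrals in potential theory. *Publ. Mat.* 42, 1998.
- S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.
- P. L. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Ann. Statist.* 33, 2005.
- P. L. Bartlett, D. J. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
- P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20, 2019.
- A. Bora, A. Jalal, E. Price, A. G. Dimakis. Compressed sensing using generative models. *ICML*, 2017.
- T. Chen. On some determinant and matrix inequalities with a geometrical flavour. *Trans. AMS* 370, 2018.
- J. Cocola. Signal recovery with non-expansive generative network priors. *NeurIPS*, 2022.
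- L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- A. Douady, J. Oesterlé. Dimension de Hausdorff des attracteurs. *C. R. Acad. Sci. Paris* 290, 1980.
- K. J. Falconer. The Hausdorff dimension of self-affine fractals. *Math. Proc. Cambridge Philos. Soc.* 103, 1988.
- D. Freeman, D. Haider. Optimal lower Lipschitz bounds for ReLU layers, saturation, and phase retrieval. arXiv:2502.09898, 2025.
- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
- Y. Hashimoto, T. Iwata. Unified generalization analysis for physics informed neural networks. arXiv:2605.13260, 2026.
- Y. Hashimoto, S. Sonoda, I. Ishikawa, M. Ikeda. Why high-rank neural networks generalize?: An algebraic framework with RKHSs. *ICLR*, 2026. arXiv:2509.21895.
- Y. Hashimoto, S. Sonoda, I. Ishikawa, A. Nitanda, T. Suzuki. Koopman-based generalization bound: New aspect for full-rank weights. *ICLR*, 2024.
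- F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
- V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.
- A. M. Macbeath. An extremal property of the hypersphere. *Proc. Cambridge Philos. Soc.* 47, 1951.
- M. Mohammadigohari, T. Borsani, G. Di Fatta. Operator-theoretic generalization bounds for multitask deep learning. arXiv:2608.15982, 2026.
- M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, M. de Hoop. Globally injective ReLU networks. *JMLR* 23, 2022.
- S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.* 58, 1976.

## Appendix A: Proofs

### Proof of Lemma 1

Write $\lambda=\lambda_{k,j}(\Phi,X)$. If the balls $B(z_i,r_i)$ cover $A$, countable subadditivity gives $\mathcal C_k(\Phi^{-1}A)\le\lambda\omega_d\sum_ir_i^j$. Hence $\mathcal C_k(\Phi^{-1}A)\le\lambda\,\mathcal C_j(A)$. Apply this to $A=\{|h|^q>t\}$ and integrate in $t$.

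For the last assertion, take $h$ to be the indicator of $B(z,r)$, for which $\|h\|_{q,j}^q\le\omega_dr^j$. ∎

### Proof of Lemma 2

We first show that a compact set $T\subset\mathbb R^m$ with nonempty interior satisfies

$$
\operatorname{vol}(T)\le\mathrm e^{m/2}\omega_m\max_{y_1,\dots,y_m\in T}|\det(y_1,\dots,y_m)|.\tag{5}
$$

This inequality is invariant under invertible linear maps. By the theorem of John (1948), applied to $\operatorname{conv}(T\cup-T)$, we may assume that $T\subseteq B(0,1)$ and $\sum_i\theta_iy_iy_i^*=I$ for finitely many unit vectors $y_i\in T$ and weights $\theta_i>0$. Taking traces gives $\sum_i\theta_i=m$. By the Cauchy–Binet formula,

$$
1=\sum_{i_1<\dots<i_m}\theta_{i_1}\cdots\theta_{i_m}\det(y_{i_1},\dots,y_{i_m})^2\le\frac{m^m}{m!}\max\det{}^2\le\mathrm e^m\max\det{}^2.
$$

Since $\operatorname{vol}(T)\le\omega_m$, this proves (5).

Now let $\Delta=\Delta_k(A)$. We may assume that $\Delta<\infty$ and $0\in A$. A subspace of dimension less than $k$ has zero $\mathcal C_k$-content, so we may also assume that no such subspace contains $A$. Let

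$$
h=\min_{\dim F=k-1}\ \sup_{x\in A}\operatorname{dist}(x,F),
$$

where $F$ ranges over linear subspaces. The minimum is attained by lower semicontinuity on the compact Grassmannian. Hence $h>0$.

Let $D_i$ be the supremum of the volumes of parallelepipeds spanned by $i$ vectors of $A$, with $D_0=1$. For $i<k$, any $i$ vectors lie in a $(k-1)$-dimensional subspace, so $D_{i+1}\ge hD_i$. Since $D_k\le\Delta$, we obtain $h<\infty$ and

$$
D_i\le\Delta h^{i-k}\qquad(0\le i\le k).
$$

In particular, $A$ is bounded. If $k=1$, then $A\subseteq B(0,h)$ and $h\le\Delta$, which proves the lemma.

Let $m=k-1\ge1$. Let $F$ attain the minimum, let $P$ be the orthogonal projection onto $F$, and let $T\subset F$ be the closed $h/2$-neighborhood of $PA$. By multilinearity of the determinant, for $y_1,\dots,y_m\in T$,

$$
|\det(y_1,\dots,y_m)|\le\sum_{i=0}^m\binom miD_i\,(h/2)^{m-i}\le(3/2)^m\Delta/h.
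$$

Choose a maximal $h$-separated subset of $PA$. The balls of radius $h/2$ in $F$ around its points lie in $T$ and have disjoint interiors. By (5), there are at most $(3\sqrt{\mathrm e})^m\Delta/h^k$ points. The balls of radius $\sqrt2h$ in $\mathbb R^n$ around these points cover $A$. Thus

$$
\mathcal C_k(A)\le\omega_d\sqrt2\,(3\sqrt{2\mathrm e})^{k-1}\Delta,
$$

and $3\sqrt{2\mathrm e}<7$. ∎

### Proof of Theorem 3

Let $Z_c=\sum_s\epsilon_sp_{c,x_s}$, and let $q'$ be the conjugate exponent of $q$. Hölder's inequality gives

$$
\sum_s\epsilon_sF_c(x_s)=\int_{\mathcal X_0}fZ_c\le\|f\|_{L^q(\mathcal X_0)}\|Z_c\|_{L^{q'}(\mathbb R^d)}.
$$

By Jensen's inequality and independence, $\mathrm E\|Z_c\|_{L^2}\le\sqrt S\,(c/(2\pi))^{d/4}$. Since $Z_c=p_{2c,0}*Z_{2c}$, the Cauchy–Schwarz inequality gives

$$
\mathrm E\|Z_c\|_{L^\infty}\le\|p_{2c,0}\|_{L^2}\,\mathrm E\|Z_{2c}\|_{L^2}\le\sqrt S\,(c/\pi)^{d/2}.
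$$

With $\theta=2/q'\in[0,1]$, we have $\|Z_c\|_{L^{q'}}\le\|Z_c\|_{L^2}^\theta\|Z_c\|_{L^\infty}^{1-\theta}$. Hölder's inequality for the expectation now gives $\mathrm E\|Z_c\|_{L^{q'}}\le\sqrt S\,E_q(c)$. This proves the first inequality. The second follows from $\|f\|_{L^q(\mathcal X_0)}=\|f\|_{q,d}$ and $L$ applications of Lemma 1. ∎

### Proof of Theorem 4

Take $k_l=d$. For a ball $B\subset\mathbb R^d$,

$$
\mathcal C_d(\Phi_l^{-1}B)\le\frac{\|K_{\sigma_l}1_B\|_{L^2}^2}{|\det W_l|}\le\frac{\|K_{\sigma_l}\|_{L^2}^2}{|\det W_l|}\operatorname{vol}(B).
$$

Thus $\lambda_l\le\|K_{\sigma_l}\|_{L^2}^2/|\det W_l|$, and Theorem 3 applies. ∎

### Proof of Proposition 6

For points $y_0,\dots,y_k$ with mean $\bar y$ and any point $z$, we use

$$
\sum_i|y_i-\bar y|^2=\frac1{k+1}\sum_{i<i'}|y_i-y_{i'}|^2\le\sum_i|y_i-z|^2.\tag{6}
$$

*Step 1: one neuron.* Let $\sigma$ be nondecreasing and convex. We claim that for real numbers $t_0,\dots,t_k$ with mean $\bar t$, and any $z\in\mathbb R$,

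$$
\sigma'(\bar t)^2\sum_i(t_i-\bar t)^2\le(k+1)^2\sum_i(\sigma(t_i)-z)^2.\tag{7}
$$

Assume that $t_0$ is the smallest. Put $y_i=\sigma'(\bar t)(t_i-\bar t)$ and $g_i=\sigma(t_i)-\sigma(t_0)\ge0$. Convexity and monotonicity give

$$
y_i\le\sigma(t_i)-\sigma(\bar t)\le g_i.
$$

Since $\sum_iy_i=0$, the negative parts of the $y_i$ have the same sum as the positive parts. Using $g_0=0$, we get

$$
\sum_iy_i^2\le\sum_ig_i^2+\Big(\sum_ig_i\Big)^2\le(k+1)\sum_ig_i^2\le(k+1)\sum_{i<i'}(\sigma(t_i)-\sigma(t_{i'}))^2.
$$

Now (6) proves (7).

*Step 2: one simplex.* Fix a ball $B(z,r)$ and let $A=\{x\in X\mid\Phi(x)\in B(z,r)\}$. Take affinely independent $x_0,\dots,x_k\in A$. Put $u_i=x_i-\bar x$ and $V=\operatorname{span}\{u_i\}$.

In case (a), set $M=J(\bar x)$, $\gamma=k+1$ and $\delta=\delta_{k,j}(\Phi,X)$. In case (c), set $\gamma=1$ and $\delta=s_{k-j+1}(M)\cdots s_k(M)$. We may assume that $\delta>0$, and that $R<\infty$ if $j<k$. In both cases, $\det_j(M|_V)\ge\delta$ and

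$$
\sum_i|Mu_i|^2\le\gamma^2\sum_i|\Phi(x_i)-z|^2\le\gamma^2(k+1)r^2.\tag{8}
$$

In case (a), (8) is the sum of (7) over the neurons. In case (c), it follows from (6) applied to the points $Mx_i$ and to the points $\Phi(x_i)$.

Let $w_1,\dots,w_k$ be orthonormal right singular vectors of $M|_V$, with singular values $\tau_1\ge\dots\ge\tau_k$. Let $\Sigma=\sum_iu_iu_i^*$, regarded as an operator on $V$, and let $\beta_p=\langle\Sigma w_p,w_p\rangle$. By (8) and (6),

$$
\sum_p\tau_p^2\beta_p\le\gamma^2(k+1)r^2,\qquad\sum_p\beta_p\le kR^2/2.
$$

Consider the numbers $\tau_p^2\beta_p/(\gamma^2(k+1)r^2)$ for $p\le j$ and $2\beta_p/(kR^2)$ for $p>j$. These $k$ numbers have sum at most $2$, so their product is at most $(2/k)^k$. Hadamard's inequality yields

$$
\det\Sigma\le\prod_p\beta_p\le\big(2\gamma^2(1+1/k)r^2\big)^jR^{2(k-j)}\delta^{-2}.
$$

Let $U$ be the $k\times k$ matrix whose columns are the $x_i-x_0$, written in an orthonormal basis of $V$. Then $\Sigma=U\big(I-\mathbf 1\mathbf 1^*/(k+1)\big)U^*$, so $\Delta(x_0,\dots,x_k)^2=(k+1)\det\Sigma$. Using $k+1\le2^k$ and $(1+1/k)^j\le\mathrm e$, we conclude that

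$$
\Delta_k(A)\le\sqrt{\mathrm e}\,(2\gamma)^kr^jR^{k-j}/\delta.
$$

*Step 3: content.* Since $\sqrt{2\mathrm e}/7<1/\mathrm e$, Lemma 2 gives

$$
\mathcal C_k(A)\le\mathrm e^{-1}(14\gamma)^k\,\omega_dr^jR^{k-j}/\delta.
$$

This proves (c). It also proves (a), because $(k+1)^k\le\mathrm e\,k^k$.

*Step 4: the reverse inequality.* Let $X$ be open and convex, and let $\dim V=k$. A convex function on $\mathbb R$ has at most countably many points of nondifferentiability. So, for $y\in X$ outside countably many hyperplanes, $\Phi$ is differentiable at $y$ with derivative $J(y)$.

The measure $(\omega_d/\omega_k)\operatorname{vol}_k$ on $y+V$ is dominated by $\mathcal C_k$. Test the definition of $\lambda_{k,k}$ on $B(\Phi(y),r)$, rescale, and let $r\to0$. Fatou's lemma gives

$$
\lambda_{k,k}\ge\omega_k^{-1}\operatorname{vol}_k\{u\in V\mid|J(y)u|<1\}=1/\det\nolimits_k(J(y)|_V).
$$

Every $x\in X$ is a limit of such points $y$. Since $\sigma'$ is nonnegative and upper semicontinuous, $\limsup_{y\to x}\det_k(J(y)|_V)\le\det_k(J(x)|_V)$. Hence $\lambda_{k,k}\ge1/\det_k(J(x)|_V)$ for every $x\in X$, including every barycenter. This proves (b). ∎

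### Proof of Theorems 7, 8 and 10

For Theorem 10, insert Proposition 6(a) into Theorem 3. If $\mathcal X_{l-1}$ has no $k_{l-1}+1$ affinely independent points, then $\lambda_l=0$ and the estimate for that layer is trivial. Theorem 7 is the case $k_l=d$. For Theorem 8, use Proposition 6(c) with $k=j=d$ and $M=a_lW_l$. ∎

### Proof of Proposition 9

We use two standard facts (Devroye et al., 1996, Chapters 12 and 13). A class of VC dimension $D$ induces at most $(n+1)^D$ subsets of $n$ points. If a class induces at most $m$ subsets of any $n$ points, then with probability at least $1-8m\,\mathrm e^{-nt^2/32}$, the empirical frequencies of all its sets in an i.i.d. sample of size $n$ are within $t$ of their probabilities.

On a subspace of dimension at most $d$, a bias-free ReLU layer has at most $(n+1)^d$ activation patterns, and it is linear on each. By induction, $\mathcal X_{l-1}$ lies in a union of at most $(n+1)^{d(l-1)}$ subspaces of dimension at most $d$. Hence any $d+1$ points of $\mathcal X_{l-1}$ lie in one of at most $(n+1)^{d(d+1)(l-1)}$ subspaces $U$ of dimension at most $d(d+1)$. These subspaces depend only on $W_1,\dots,W_{l-1}$, on which we condition.

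The rows of $\sqrt{n/2}\,W_l$ are independent standard Gaussian vectors. For $x,u$ in a common $U$ with $|u|=1$, consider the set

$$
\{g\mid\langle g,x\rangle\ge0,\ |\langle g,u\rangle|\ge1/2\}.
$$

By symmetry, its Gaussian measure is at least $\frac12\Pr(|\mathcal N(0,1)|\ge1/2)>0.3$. It is a fixed Boolean combination of three halfspaces with normals in $U$. So the number of subsets of $n$ points induced by all these sets is at most

$$
(n+1)^{d(d+1)(l-1)+3(d(d+1)+1)}\le(n+1)^{9d^2L}.
$$

Take $t=1/6$. Outside an event of probability at most $8(n+1)^{9d^2L}\mathrm e^{-n/1152}$, each of these sets contains at least $n/8$ of the rows. Then

$$
|J(x)u|^2\ge\frac2n\cdot\frac n8\cdot\frac14=\frac1{16}
$$

for all such $x$ and $u$. This also holds for the last layer, where every row is active. The barycenter and the direction space of a simplex lie in a common $U$, so $\delta_l\ge4^{-d}$. A union bound over $l$ finishes the proof. ∎

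### Proof of Proposition 11

By (3) and Lemma 1, $\int f^2\,\mathrm dP\le\tau$ for all $f\in\mathcal F$. Let $r=\mathrm E\hat R(\mathcal F,\mathbf x)$ and $\hat\tau=\sup_fS^{-1}\sum_sf(x_s)^2$. Symmetrization and the contraction inequality give $\mathrm E\hat\tau\le\tau+4r$.

The vector $(\lfloor Sf(x_s)\rfloor)_s$ is determined by the $S^2$ comparisons $f(x_s)\ge i/S$, so it takes at most $\mathrm e^H$ values. Choose one function for each value. Every $f$ is within $1/S$ of one of them on the sample. Massart's finite class lemma gives $\hat R(\mathcal F,\mathbf x)\le1/S+\sqrt{2H\hat\tau/S}$. Therefore

$$
r\le\frac1S+\sqrt{\frac{2H\tau}S}+\sqrt{\frac{8Hr}S}\le\frac1S+\sqrt{\frac{2H\tau}S}+\frac r2+\frac{4H}S.
$$

Rearranging proves the claim. ∎

### Proof of Theorem 12

The lower bound rests on networks that select an arbitrary set of small cells while keeping large active determinants.

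**Lemma 14.** *There is $\Gamma_0\ge1$, depending only on $d$, with the following property. Let $L\ge3$ and $\Gamma\ge\Gamma_0$. Partition $[0,1]^d$ into cubic cells of side $h\le\Gamma^{-L}/2$, and let $\mathcal I$ be any set of cells. For $j\in\mathcal I$, let $Q_j$ be the concentric cube of side $h/2$. Then there is a ReLU network $f$ of depth $L$ on $[0,\infty)^d$, with $v(z)=\mathrm e^{-|z|^2}$, such that*

$$
\prod_l\delta_l\ge\kappa,\qquad f\ge\mathrm e^{-6d}\ \text{ on each }Q_j,\qquad f\le\mathrm e^{-\Gamma^2}\ \text{ outside the cells of }\mathcal I.
$$

*Proof.* A ReLU neuron whose preactivation is nonnegative on $\mathcal X_{l-1}$ is active at every barycenter. In particular, nonnegative coordinates can be copied or rescaled by neurons that are always active.

*The first two layers.* Let $D_j(x)$ be $4/h$ times the $\ell^1$ distance from $x$ to $Q_j$. It is a linear combination of functions of the form $(x_i-t)_+$ and $(t-x_i)_+$. Let $u(x)$ be the vector of all these functions, scaled down so that $u$ is $1$-Lipschitz and $|u|\le1$ on $[0,1]^d$. The first layer outputs $(x,u)$. The second outputs

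$$
w=(x,u,\varphi,\tilde\varphi),\qquad\varphi_j=(1-D_j)_+,\qquad\tilde\varphi_j=(1-2D_j)_+=(2\varphi_j-1)_+.
$$

Both layers copy their inputs, so $\delta_1,\delta_2\ge1$. The function $\varphi_j$ equals $1$ on $Q_j$ and vanishes outside the interior of cell $j$. Thus at most one coordinate of $\varphi$ is nonzero.

Let $o_j$ be the lower corner of cell $j$. Define $\zeta=(y,\xi_0,(\xi_j)_{j\in\mathcal I})$ by

$$
y=x-\sum_j\varphi_jo_j,\qquad\xi_0=1-\sum_j\varphi_j,\qquad\xi_j=\varphi_j-\tilde\varphi_j=\min\{\varphi_j,1-\varphi_j\}.
$$

The vector $\zeta$ is an affine function of $w$ and has nonnegative coordinates. On $Q_j$, we have $|\zeta|\le h\sqrt d$.

Call two inputs $x,x'$ *separated* if $\varphi_j(x)>1/2$ and $\varphi_{j'}(x')>1/2$ for some $j\ne j'$. Primes on functions denote values at $x'$. If $x,x'$ are not separated, then

$$
\|\varphi-\varphi'\|_1\le3|\zeta-\zeta'|,\qquad|x-x'|\le(1+3\sqrt d)\,|\zeta-\zeta'|.\tag{9}
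$$

To see this, let $t\le t'$ be the only possibly nonzero entries of $\varphi$ and $\varphi'$, in positions $j$ and $j'$. If $j=j'$, then $\|\varphi-\varphi'\|_1=t'-t=|\xi_0-\xi_0'|$. Otherwise $t\le1/2$, and

$$
\|\varphi-\varphi'\|_1=2t+(t'-t)=2|\xi_j-\xi_j'|+|\xi_0-\xi_0'|.
$$

The second inequality in (9) follows from the definition of $y$ and $|o_j|\le\sqrt d$.

*The middle layers.* If $d\le8$, let the layers $3,\dots,L-1$ copy $w$, so that $\delta_l\ge1$. Now suppose $d>8$, and let $\chi_j=\sqrt d\,(1-d\varphi_j)_+$. For $3\le l\le L-1$, let the $l$th layer output

$$
\big(w,\ \Gamma^{l-2}\zeta,\ \chi,\ \chi/2,\ \dots,\ \chi/2^{l-3}\big).
$$

The layer copies $w$, multiplies the previous $\zeta$-block by $\Gamma$, halves the previous $\chi$-blocks, and computes a new block $\chi$ from the coordinates $\varphi$ of $w$. For $l=3$, it computes $\Gamma\zeta$ from $w$. We claim that $\delta_l\ge(d/8)^d$.

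Fix a nondegenerate $d$-simplex with vertices in $\mathcal X_{l-1}$. Let $V$ be its direction space, and let $M$ be the matrix $J$ at its barycenter. Each input coordinate is copied with weight at least $1/2$, so all singular values of $M$ are at least $1/2$.

For an edge $\eta$ of the simplex, coming from inputs $x,x'$, put $\nu=\Gamma^{l-3}|\zeta-\zeta'|$. Then $|M\eta|\ge\Gamma\nu$. Let $\eta^\circ$ be the part of $\eta$ outside the $\zeta$-block, so that $|\eta|\le|\eta^\circ|+\nu$. We have two estimates.

- If $x,x'$ are not separated, then $|\eta^\circ|\le C\nu$, where $C$ depends only on $d$. This follows from (9), the Lipschitz constants of $u$ in $x$ and of $\tilde\varphi,\chi$ in $\varphi$, and $\sum_{i\ge0}4^{-i}=4/3$.
- If $x,x'$ are separated, both lie in $[0,1]^d$. Then $|\eta^\circ|^2\le d+d+2+2+\frac43\cdot2d\le9d$.

Enlarge $C$ so that $C\ge3\sqrt d$. Suppose first that some edge is not separated or has $\nu\ge1$. That edge satisfies $0<|\eta|\le(C+1)\nu$, so the largest singular value of $M|_V$ is at least $\Gamma/(C+1)$. Hence

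$$
\det\nolimits_d(M|_V)\ge2^{1-d}\,\Gamma/(C+1)\ge(d/8)^d
$$

for a suitable $\Gamma_0$.

Otherwise, all edges have length at most $4\sqrt d$, so the parallelepiped of the simplex has volume at most $(4\sqrt d)^d$. The vertices lie over distinct cells, and the nonzero entries $t_0,\dots,t_d$ of their vectors $\varphi$ exceed $1/2$. At the barycenter, every coordinate of $\varphi$ is at most $1/(d+1)$, so all new $\chi$-neurons are active. The corresponding rows of $M$ multiply the $\varphi$-block by $-d^{3/2}$. Projecting onto the $d$ coordinates belonging to $t_1,\dots,t_d$ shows that the image parallelepiped has volume at least $d^{3d/2}t_1\cdots t_d$. Therefore

$$
\det\nolimits_d(M|_V)\ge\frac{d^{3d/2}\,2^{-d}}{(4\sqrt d)^d}=(d/8)^d,
$$

which proves the claim.

*The last layer.* The last layer copies its input, subtracts from each $\chi$-block its value at $\varphi=0$, and appends $\Gamma\zeta$. Then $\delta_L\ge1$, and so $\prod_l\delta_l\ge\kappa$.

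On $Q_j$, the block $w$ has squared norm at most $d+3$. The shifted $\chi$-blocks contribute at most $4d/3$, and the $\zeta$-blocks at most $2\Gamma^{2L}h^2d\le d/2$. The total is at most $6d$, so $f\ge\mathrm e^{-6d}$. Outside the cells of $\mathcal I$, we have $\xi_0=1$, so $f\le\mathrm e^{-\Gamma^2}$. ∎

We now prove Theorem 12.

*Upper bound.* Let $N_1=(14d)^{dL}N$. Theorem 7 and Example 1 give $N_1/\sqrt S$ for $q=1$ and $2^{-d/2}\sqrt{N_1/S}$ for $q=2$. Also $\hat R\le1$, since $0\le F_c\le1$.

*Lower bound.* Define $\ell$ by $\ell^d=\kappa/\delta_*$. Replacing $x$ by $x/\ell$ in Lemma 14 multiplies $\delta_1$ by $\ell^{-d}$. It leaves the other $\delta_l$ unchanged, because $\mathcal X_0$ is a cone. So the rescaled networks belong to $\mathcal F$.

Fix the sample and the signs, and let $Z=\sum_s\epsilon_sp_{c,x_s}$. Let $\mathcal I$ consist of the cells on whose dilation by $\ell$ the function $Z$ is nonnegative. Since $f\ge0$, the rescaled network satisfies

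$$
\int_{\mathcal X_0}fZ\ge\mathrm e^{-6d}\sum_{j\in\mathcal I}\int_{\ell Q_j}Z-\mathrm e^{-\Gamma^2}\|Z\|_{L^1}.
$$

As $h\to0$, the sum tends to $2^{-d}\int_{[0,\ell]^d}Z_+$ by uniform continuity. Then let $\Gamma\to\infty$. The Khintchine inequality $\mathrm E|\sum_sa_s\epsilon_s|\ge(\sum_sa_s^2/2)^{1/2}$ (Szarek, 1976) and symmetry give

$$
\hat R(\mathcal F_c,\mathbf x)\ge\frac{(2\mathrm e^6)^{-d}}{2\sqrt2\,S}\int_{[0,\ell]^d}\Big(\sum_sp_{c,x_s}(y)^2\Big)^{1/2}\mathrm dy.\tag{10}
$$

Put $N_0=\kappa N=(\ell\sqrt c)^d$, $t=\min\{\ell,c^{-1/2}\}$ and $m=\min\{S,\lfloor\ell/t\rfloor^d\}$. Choose $m$ cubes of side $t$ with disjoint interiors in $[0,\ell]^d$. Place at least $\lfloor S/m\rfloor\ge S/(2m)$ sample points at the center of each.

On such a cube, the Gaussian at its center is at least $(c/\pi)^{d/2}\mathrm e^{-d/4}$. Since $(t\sqrt c)^d=\min\{N_0,1\}$, the integral in (10) is at least

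$$
(\sqrt\pi\,\mathrm e^{1/4})^{-d}\min\{N_0,1\}\sqrt{mS/2}.
$$

Moreover, $m\ge2^{-d}\min\{S,\max\{N_0,1\}\}$. Therefore

$$
\hat R(\mathcal F_c,\mathbf x)\ge\tfrac14\big(2\sqrt{2\pi}\,\mathrm e^{25/4}\big)^{-d}\psi_S(N_0)\ge\mathrm e^{-10d}\psi_S(\kappa N).\qquad∎
$$

### Proof of Proposition 13

The upper bound is Theorem 8 with $q=1$, combined with Example 1. If all widths equal $d$, use Theorem 4 and $\|K_\sigma\|_{L^2}^2\le a^{-d}$, which follows by a change of variables on each orthant.

For the lower bound, let $x_1=\dots=x_S=0$. Take each $W_l$ to be rectangular diagonal, with its singular values in increasing order. Choose the biases so that, at the input $0$, all hidden preactivations equal $-\beta$ and the last layer outputs $0$. As $\beta\to\infty$, the network converges pointwise to $\exp(-\sum_it_i^2y_i^2)$. By dominated convergence and $t_i^2\ge cd$,

$$
F_c(0)\to\prod_{i=1}^d\Big(\frac c{c+t_i^2}\Big)^{1/2}\ge(1+1/d)^{-d/2}N\ge\mathrm e^{-1/2}N.
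$$

Sending $|b_L|$ to infinity instead gives $F_c(0)\to0$. By the Khintchine inequality,

$$
\hat R(\mathcal F_c,\mathbf x)\ge\frac{\mathrm e^{-1/2}N}S\,\mathrm E\Big(\sum_s\epsilon_s\Big)_+\ge\frac N{2\sqrt{2\mathrm eS}}\ge\frac N{5\sqrt S}.\qquad∎
$$

## Appendix B: Comparison with the existing bound

The table lists the factor contributed by one layer for the regularized model. In our bounds, any $q\in[1,2]$ may be used, together with the corresponding norm of $v$ and the constant $E_q(c)$.

| Layer | Hashimoto et al. (2026) | This paper | Lower bound |
|---|---|---|---|
| Invertible | $\big(\Vert K_{\sigma_l}\Vert_{L^2}^2/\lvert\det W_l\rvert\big)^{1/2}$ | $\big(\Vert K_{\sigma_l}\Vert_{L^2}^2/\lvert\det W_l\rvert\big)^{1/q}$ | Proposition 13 |
| Injective, Leaky ReLU | $G_l\,a^{-d_l/2}/\det(W_l^*W_l)^{1/4}$ | $\big((14/a)^d/\Pi_d(W_l)\big)^{1/q}$ | Proposition 13 |
| Exact ReLU | not covered | $\big((14d)^d/\delta_l\big)^{1/q}$ | Theorem 12 |

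Norm-based and VC-dimension bounds are complementary to these. They give no nontrivial estimate for the class in Theorem 12, in which both the norms and the widths are unbounded.
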